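# Reconstructing a Hamiltonian Cycle by Walking Along It: A Short Proof of the Linear Query Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

Grebinski and Kucherov proved that a hidden Hamiltonian cycle on $n$ vertices can be found with $O(n)$ queries, each returning the number of its edges inside a chosen vertex set. We give a short, self-contained proof using only binary digits and division by 3. The algorithm is deterministic and non-adaptive, runs in polynomial time, and makes at most $17n+o(n)$ queries. We also include brief proofs for their other three query models, taking the bound $k$ on the query size, where there is one, to be fixed.

**Keywords:** graph reconstruction, additive queries, coin weighing, non-adaptive algorithms.

## 1 Introduction

### 1.1 Biological Motivation

In the mapping method of Sorokin et al. [13], known fragments of a circular genome lie in an unknown order. A multiplex PCR experiment takes a pool of fragments and detects whether some of them are neighbors. In an idealized version, it also counts the neighboring pairs. Grebinski and Kucherov [6] asked how many experiments are needed to recover the order.

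### 1.2 Mathematical Formulation

Let $HC$ be an unknown Hamiltonian cycle on $V=\{0,\dots,n-1\}$, where $n\ge3$. For $S\subseteq V$, write $e(S)$ for the number of edges of $HC$ with both ends in $S$. Four kinds of query are considered in [6].

- **Multi-vertex model.** A query $S$ reveals whether $e(S)>0$, in which case it is called *positive*.
- **Quantitative multi-vertex model.** A query $S$ reveals $e(S)$.
- **$k$-vertex and quantitative $k$-vertex models.** These are the two models above with the restriction $|S|\le k$, for a constant $k\ge2$.

Queries are counted in the worst case. An algorithm is *non-adaptive* if it chooses all its queries before seeing any answer. Logarithms are to base 2, and $\ell=\lceil\log n\rceil$.

### 1.3 Summary of the Results

Our main purpose is a simpler proof of the linear bound in the quantitative multi-vertex model [6, Theorem 4]. It is given in Section 3, which is independent of the other proofs.

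The proof in [6] has three ingredients:

1. an adaptive partition of $V$ into three independent sets;
2. a code over a finite field, which identifies the two neighbors of a vertex from their sum;
3. a coin-weighing matrix, built by inclusion–exclusion on the subsets of a set.

We use neither of the first two. Someone walking along the cycle already knows one neighbor of the current vertex, so the digitwise parity of the two neighbors is enough to find the other. These parities can be measured across fixed cuts, whether or not the sides are independent. The third ingredient is replaced by a one-step induction.

Sections 2 and 4 complete the table below, mostly by shortening known arguments. All the algorithms are deterministic and run in polynomial time.

| Model | Lower bound | Queries used | Type of algorithm |
|---|---|---|---|
| multi-vertex | $n\log n-O(n)$ | $n\lceil\log n\rceil+4n$ | adaptive |
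| quantitative multi-vertex | $n-o(n)$ | $17n+o(n)$ | non-adaptive |
| both $k$-vertex models, $k$ fixed | $\frac{n(n-3)}{2k(k-1)}$ | $\frac{n(n-1)}{k(k-1)}+O(n\log n)$ | two non-adaptive stages |

## 2 Multi-vertex Model

Distinguishing $(n-1)!/2$ cycles by binary answers takes $n\log n-O(n)$ queries. The algorithm of [6] uses about twice this number, and Chang, Chen, Fu and Shi [4] reached $(1+o(1))n\log n$. The procedure below combines the three-set partition of [6] with the standard binary search for a neighbor in an independent set (see [2]).

```
RECONSTRUCT-BOOLEAN(n)
1  start with empty sets S1, S2, S3
2  for each vertex v
3      for i := 1 to 3
4          T := Si
5          while T ∪ {v} is positive
6              find a neighbor u of v in T by binary search
7              record the edge uv and delete u from T
8      add v to a set Si in which it has no neighbor
```

**Theorem 1.** *In the multi-vertex model, $HC$ can be reconstructed with at most $n\ell+4n$ queries.*

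**Proof.** A vertex has two neighbors, so line 8 can always be carried out, and the sets $S_i$ stay independent. Hence, for $T\subseteq S_i$, the query $T\cup\{v\}$ is positive exactly when $v$ has a neighbor in $T$. This justifies the binary search. Each edge is found once, when its later end is processed, at a cost of at most $1+\ell$ queries. The only other queries are the $3n$ negative ones on line 5. □

## 3 Quantitative Multi-vertex Model

A query now has at most $n+1$ possible answers, so at least $\log_{n+1}\big((n-1)!/2\big)=n-o(n)$ queries are needed.

The upper bound stated in [6] is asymptotically $26n$. Its proof builds on two constructions of Lindström [9, 10]. Grebinski and Kucherov [7] later obtained a non-adaptive linear bound for all graphs of bounded degree, again through separating matrices. They also treat perfect matchings, where each vertex has only one neighbor to identify. Linear bounds follow too from results on general sparse graphs, such as the probabilistic construction of Choi and Kim [5] and the adaptive algorithm of Mazzawi [12].

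We keep from [6, 7] the plan of making $O(\log n)$ small measurements per vertex and batching them by coin weighing. The saving comes from what is measured and how it is decoded.

For a vertex $v$ and $0\le j<\ell$, let $v_j$ be the $j$-th binary digit of $v$. Define

$$d_j(v)=\text{the number of neighbors of $v$ whose $j$-th digit differs from }v_j .$$

Thus $d_j(v)\in\{0,1,2\}$. The first lemma is the programmers' device known as an XOR linked list. We do not know of an earlier use of it for this problem.

**Lemma 1.** *The cycle $HC$ can be computed from one of its edges and the numbers $d_j(v)$.*

**Proof.** If $u,v,w$ are consecutive on the cycle, then $d_j(v)=|u_j-v_j|+|w_j-v_j|$. Therefore

$$w_j\equiv u_j+d_j(v)\pmod 2\qquad(0\le j<\ell).$$

So the edge $uv$ determines the next vertex $w$. Starting from the given edge and repeating this step, we traverse the whole cycle. □

For each $j$, we now want all $n$ numbers $d_j(v)$ at a cost of $O(n/\log n)$ queries. This is a coin-weighing problem, of the kind solved by Cantor and Mills [3] and Lindström [8]; see [11] for a recent general treatment. The bound in the next lemma is known. Its proof adapts the Cantor–Mills idea of reading an extra coin from a parity, with the modulus 2 replaced by 3.

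A *weighing* of a set of coins returns their total weight.

**Lemma 2.** *Let $r\ge0$ be an integer. The weights of $N$ coins, each weighing $0$, $1$ or $2$, can be found by at most $4N/(r+4)+4^r$ weighings fixed in advance. Construction and decoding take time polynomial in $N$ and $4^r$.*

**Proof.** Suppose that $m$ fixed weighings suffice for $M$ coins. We claim that $4m$ suffice for $4M+m$ coins.

Form four piles of $M$ coins, and let $z_1,\dots,z_m$ be the weights of the remaining coins. Let $a,b,c,d$ be the results that the $i$-th weighing would give on the four piles, and put $s=a+b+c+d$. Make the four weighings

$$b+c+d+z_i,\qquad a+c+d,\qquad a+b+d,\qquad a+b+c .$$

Their sum is $3s+z_i$, so division by 3 with remainder gives $s$ and $z_i$. The four results equal $s-a+z_i$, $s-b$, $s-c$, $s-d$, and so they give $a,b,c,d$. Doing this for every $i$ lets us decode each pile, which proves the claim.

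One weighing suffices for one coin. By induction, $4^r$ weighings suffice for $(r+4)4^{r-1}$ coins. Divide the $N$ coins into groups of this size, completing the last group with imaginary coins of weight 0. There are at most $N/\big((r+4)4^{r-1}\big)+1$ groups, which gives the bound. The recursion has depth $r$ and four branches at each step, so it runs in the stated time. □

It remains to perform the weighings on the graph. Fix $j$. Let $A$ be one of the sets $\{v:v_j=0\}$ and $\{v:v_j=1\}$, and let $B$ be the other. For every $X\subseteq A$,

$$\sum_{v\in X}d_j(v)=e(X\cup B)-e(X)-e(B),\tag{1}$$

because both sides count the edges between $X$ and $B$. Regard each $v\in A$ as a coin of weight $d_j(v)$. Once $e(B)$ is known, a weighing costs two queries.

```
RECONSTRUCT-BY-WALKING(n, r)
1  query {0, v} for every v ≠ 0, obtaining an edge of HC
2  for each digit j and each of the two choices of (A, B)
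3      query B
4      query X and X ∪ B for each set X ⊆ A weighed in Lemma 2
5      compute d_j(v) for all v in A, by (1) and Lemma 2
6  walk around HC as in Lemma 1
```

**Theorem 2 (main theorem).** *In the quantitative multi-vertex model, $HC$ can be reconstructed by a deterministic, non-adaptive, polynomial-time algorithm with at most $17n+o(n)$ queries.*

**Proof.** The procedure is correct by (1) and Lemmas 1 and 2, and none of its queries depends on an answer. Lines 3 and 4 cost at most $1+2\big(4|A|/(r+4)+4^r\big)$ queries. For each $j$, the two sets $A$ have total size $n$. Hence the number of queries is at most

$$n+\ell\left(\frac{8n}{r+4}+4^{r+1}+2\right).$$

Take $r=\max\{0,\lfloor\frac12\log n-\log\log n\rfloor\}$. Then $\ell/(r+4)\to2$ and $4^r=O(n/\log^2n)$. The bound becomes $n+16n+o(n)$, and the running time is polynomial in $n$. □

## 4 $k$-vertex and Quantitative $k$-vertex Models

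Throughout this section $k$ is fixed, and implied constants may depend on it.

The lower bound comes from a standard adversary for queries of two vertices (compare [1, Exercise 3.5.5]). Starting from $K_n$, the adversary answers "no" and deletes the queried pair whenever the remaining graph stays Hamiltonian. Otherwise it answers "yes". Every Hamiltonian cycle of the remaining graph fits all the answers, so at the end only one cycle $x_1\dots x_n$ is left.

Consider any of the $n(n-3)/2$ pairs of disjoint edges $x_ix_{i+1}$, $x_jx_{j+1}$. One of the chords $x_ix_j$, $x_{i+1}x_{j+1}$ must have been deleted, since otherwise they would yield a second cycle. A chord serves at most two pairs, so at least $n(n-3)/4$ queries were made. A query in either $k$-vertex model can be simulated by $\binom k2$ pair queries. Thus both models require $n(n-3)/(2k(k-1))$ queries.

For the upper bound we follow the recursive design of [6]. A different choice of modulus and a direct count remove the need for an estimate on gaps between primes.

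**Lemma 3.** *One can construct in polynomial time at most $\binom n2/\binom k2+O(n\log n)$ subsets of $V$, called blocks, each of size at most $k$, such that every pair of vertices lies in exactly one block.*

**Proof.** Apply the following procedure to $W=V$. If $|W|\le k$, output $W$. Otherwise split $W$ as evenly as possible into $W_0,\dots,W_{k-1}$. Let $q$ be the least integer with $q\ge|W|/k$ and $q\equiv1\pmod{k!}$. Label the vertices within each part by distinct residues modulo $q$.

For each $(a,b)\in\mathbb Z_q^2$, output the block that takes from each $W_i$ the vertex labeled $a+ib$, if there is one. Differences of distinct indices $i$ are invertible modulo $q$, so two vertices from different parts lie in exactly one of these blocks. Recurse on the parts to cover the remaining pairs.

Since no pair is covered twice, at most $\binom n2/\binom k2$ blocks have size $k$. In a nonterminal call, a smaller block arises only from an unused label. The parts have $kq-|W|<k\cdot k!$ unused labels in all, and each affects $q=O(|W|)$ blocks. So each of the $O(\log n)$ levels of recursion produces $O(n)$ smaller blocks. The terminal calls add at most $n$. □

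**Theorem 3.** *For fixed $k\ge2$, in either $k$-vertex model, $HC$ can be reconstructed in two non-adaptive stages with at most $\frac{n(n-1)}{k(k-1)}+O(n\log n)$ queries.*

**Proof.** First query all the blocks. At most $n$ are positive, since each edge of $HC$ lies in just one block. Then query every pair inside the positive blocks, which takes at most $n\binom k2$ queries. □

The leading term is the one derived in [6, Section 4]. Theorem 5 there writes it as $n^2/k^2$, which differs by a factor tending to 1 only as $k$ grows. For fixed $k$ we claim only the form above.

## 5 Practical Aspects

As in [6], the linear bound assumes exact counts on pools of unrestricted size. We have not optimized the constant 17.

The simplification in Section 3 uses the fact that the hidden graph is a single cycle. For arbitrary graphs of bounded degree one still needs other methods, such as those of [7].
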